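# Steering Through Kinks: The Sample Complexity of Single-State Planning in Smooth MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maran, Metelli, Papini and Restelli showed that $\widetilde O(\varepsilon^{-2-d/(\nu+1)})$ calls to a generative model solve an MDP with a $\nu$-smooth Bellman operator at all states at once. Here $d=d_S+d_A$ is the dimension of the state-action space. We ask how far this rate can be improved when the optimal value, or a near-optimal action, is needed at one state only. We prove that the exponent can be lowered by an amount independent of the horizon **if and only if $d_A<\nu d_S$**. For scalar states we find the exact exponent at every horizon. With scalar actions and $\nu=2$, it increases to $2+1/\sqrt3$ rather than $8/3$. In every dimension we determine the exponent to second order in $1/\nu$, and show that at long horizons it never falls below a quarter of the original one.

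## 1 Introduction

In reinforcement learning with a generative model, an agent queries a simulator at state-action pairs of its choice. The *sample complexity* is the number of queries needed to reach accuracy $\varepsilon$. Solving a tabular Markov decision process (MDP) at every state has a cost proportional to the number of states (Azar et al., 2013). An agent that keeps its simulator while acting needs a good decision only at its current state. This *planning* problem can be solved at a cost independent of the state space, but with an exponent of $1/\varepsilon$ that grows with the horizon (Kearns et al., 2002).

For continuous spaces, Maran et al. (2024a) introduced weakly $\nu$-smooth MDPs, in which the Bellman optimality operator is bounded on $\mathcal C^{\nu,1}$. Maran et al. (2024b) solve the periodic version uniformly over states with exponent $2+d/(\nu+1)$. To our knowledge, this is also the best known horizon-independent exponent for planning in the class. It matches the cost of locating a small bump in a $d$-dimensional domain (Wang et al., 2018). However, such a bump affects the value of a given state only if the agent can steer to it. For $\nu=0$, Maran et al. (2024b) arrange this by copying an action into the next state. That transition is not $\nu$-smooth for any $\nu\ge1$.

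Explicit assumptions on the noise are known to help. Rust (1997) avoids the curse of dimensionality with finitely many actions and known Lipschitz densities. Hu and Simchi-Levi (2026) show that Sobolev-kernel MDPs, whose densities are bounded, have smaller regret than $d$-dimensional bandits. The work closest to ours is by Belomestny (2026), who studies one state of a discounted MDP with finitely many actions. He obtains exponent $2$ under continuity in total variation, and exact exponents when the transition law contains a moving atom. Weak smoothness assumes none of these forms of noise.

**Our Contribution.** Write $k=\nu+1$. We prove the following about the exponent of $1/\varepsilon$ for planning.

- If $d_A>\nu d_S$, it equals $2+d/k$ at all long enough horizons. If $d_A=\nu d_S$, it tends to this value.
- If $d_A<\nu d_S$, a new algorithm lowers it by at least $\frac{\nu d_S-d_A}{k(k+d)}$ at every horizon.
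- If $d_S=1$, our upper and lower bounds match for every $\nu$, $d_A$ and horizon $H\ge2$.
- In any fixed dimensions and for $H\ge 3$, it is $2+\frac{d_A}{k}+\frac{(d_S+3)d_A}{2k^2}+O(k^{-3})$.
- At long horizons it is at least $d_S/(3k)$, so the state dimension never disappears.

**Remark 1.** Our planner can be called at each visited state with accuracy $\varepsilon/(2H)$, using medians to reduce its failure probability to $\varepsilon/(2H^2)$. The resulting policy is $\varepsilon$-optimal from every initial state. Our upper bounds therefore also bound the number of queries needed to play an episode $\varepsilon$-optimally.

## 2 Preliminaries

Let $\mathcal S=(\mathbb R/\mathbb Z)^{d_S}$ and $\mathcal A=(\mathbb R/\mathbb Z)^{d_A}$, with $d_S,d_A\ge1$. This is the periodic setting of Maran et al. (2024b), rescaled to period one. An MDP has horizon $H$, transition kernels $p_h$ and deterministic rewards $R_h\in[0,1]$. We write $z=(s,a)$, and $s^{(j)}$ for a coordinate of $s$.

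**Value functions and Bellman operator.** Put $P_hV(z)=\int V\,dp_h(\cdot|z)$ and $\mathcal T_hf=R_h+P_h\max_af(\cdot,a)$. Then $Q^*_{H+1}=0$, $Q^*_h=\mathcal T_hQ^*_{h+1}$ and $V^*_h=\max_aQ^*_h(\cdot,a)$.

**Smoothness in MDPs.** Fix an integer $\nu\ge0$. The space $\mathcal C^{\nu,1}$ has norm $\|f\|_k=\max_{|\alpha|\le k}\|D^\alpha f\|_\infty$.

**Assumption 1** (Maran et al., 2024b). For a known $C_{\mathcal T}\ge1$, all $h$ and all $f\in\mathcal C^{\nu,1}$, we have $\|\mathcal T_hf\|_k\le C_{\mathcal T}(\|f\|_k+1)$.

Constants $C,c>0$ may depend on $\nu,d,H,C_{\mathcal T}$ and change between lines. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide such constants and factors $\log^C(1/\varepsilon)$.

Let $\mathcal V=\{\max_af(\cdot,a):\|f\|_k\le1\}$. Applying the assumption to $\lambda f$ with $\lambda\to\infty$, and separately iterating it, gives

$$\|P_hV\|_k\le C_{\mathcal T}\quad(V\in\mathcal V),\qquad \|Q_h^*\|_k\le C.\tag{1}$$

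Conversely, if $\|R_h\|_k\le1$ and $\|P_hV\|_k\le1$ on $\mathcal V$, the assumption holds with $C_{\mathcal T}=1$. All our hard instances are of this kind.

**Agent's goal.** A query $(h,z)$ returns $R_h(z)$ and a fresh draw from $p_h(\cdot|z)$. Given $s_1$, the planner has one of two tasks:

- return $\widehat v$ with $|\widehat v-V_1^*(s_1)|\le\varepsilon$;
- return $\widehat a$ with $Q_1^*(s_1,\widehat a)\ge V_1^*(s_1)-\varepsilon$.

Let $n_H^*(\varepsilon)$ be the smallest budget of adaptive queries that gives success probability $3/4$ for every $s_1$ and every MDP satisfying Assumption 1. All our results hold for each task.

**Cells and interpolation.** A *level-$\ell$ cell* is a half-open dyadic cube of side $2^{-\ell}$. Let $\mathcal D_\ell$ be the set of these cells in $\mathcal S$, and $N_\ell(X)$ the number that meet $X$. Each cell $Z$ of $\mathcal S\times\mathcal A$ contains a scaled copy of $\{0,\frac1k,\dots,\frac{k-1}k\}^d$, whose points we call its *nodes*. Tensor Lagrange interpolation $\mathcal I$ at the nodes reproduces Taylor polynomials of degree $\nu$. Hence, for any data $Y$,

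$$\sup_Z|F-\mathcal IY|\le C\Big(\max_{\text{nodes }z}|F(z)-Y(z)|+2^{-k\ell}\|F\|_k\Big).\tag{2}$$

## 3 Reachable states

### 3.1 Our Approach: Foundations

Maximizing over actions creates kinks, and (1) requires the transition to smooth them out. This limits how precisely the state can be controlled.

The intuition is a count of cells. A bump of height one and width $r$ is $O(1/r)$ times a difference of two elements of $\mathcal V$. Its expectation can therefore change by a constant only over distances of order $r^{1/k}$ in $z$. There are $r^{-d/k}$ regions of that size and $r^{-d_S}$ possible targets. Steering to every target thus needs $d\ge kd_S$, that is, $d_A\ge\nu d_S$. This is the type of counting behind Sard's (1942) theorem. Our constructions in the other direction adapt the Cantor-set idea of Whitney (1935).

### 3.2 Coverage from Kinks

Set $\sigma=(d_S+3)/2$ and $\overline d_1=0$. With $y=d_A+\overline d_h$, define

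$$\overline d_{h+1}=\min\Big\{d_S,\ \frac{(d_S+1)y}{k+y},\ \frac{\sigma y}{k}\Big\},\tag{3}$$

where the third term is included only if $k>d$. The sequence is nondecreasing. It acts as an effective dimension for the states at stage $h$.

**Theorem 1.** Under Assumption 1, let $X\subset\mathcal S$ and $M\ge1$ satisfy $N_t(X)\le M2^{\overline d_ht}$ for all $t\ge0$. Then, for all $i\ge0$,

$$\sum_{D\in\mathcal D_i}\ \sup_{z\in X\times\mathcal A}p_h(D|z)\le CM\,2^{\overline d_{h+1}i}.$$

The proof is in Appendix A. The left side is a one-step, discretized form of the coverability coefficient of Xie et al. (2023). Here its bound follows from smoothness alone.

## 4 Algorithms

The planner evaluates many successor states coarsely and a few of them accurately. This is the multilevel Monte Carlo principle (Giles, 2008), applied to Bellman equations by Beck et al. (2025) and Belomestny (2026).

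To use Theorem 1 repeatedly, the accurately evaluated states must occupy few cells *at every scale*. We select them by percolation on the tree of cells, and control the variance by the second-moment calculation of Lyons (1992).

**Algorithm 1: $\mathrm{Eval}(h,\ell,X)$.** The input is a stage $h$, a level $\ell\le L$ and a finite set $X\subset\mathcal S$. The output estimates $Q_h^*$ on $X\times\mathcal A$. The global parameters are $L\ge1$, $\delta_0=1/(8L+8)$ and $B=\lceil8\log(k^d2^{dL}/\delta_0)\rceil$.

1. If $X$ is empty, return. Otherwise let $\mathcal Z$ be the nodes of the level-$\ell$ cells meeting $X\times\mathcal A$, and query their rewards. If $h=H$, return the interpolant of these rewards.
2. Repeat the following independently $B$ times.
   - Draw $m=\lceil4^{k\ell}+2^{(d_S-\overline d_{h+1})\ell}\rceil$ successors of each $z\in\mathcal Z$. Let $\mu_z$ be their empirical law, and set $\widehat w(D)=\max_z\mu_z(D)$.
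   - For each cell $D$ of level at most $\ell$ with $\widehat w(D)>0$, draw an independent uniform $U_D\in[0,1]$.
   - For $j=0,\dots,\ell$, set $M_j=(L+1)^34^{k(\ell-j)}$ and $q_j(D)=\min\{1,M_j\widehat w(D)\}$. Call $D\neq\mathcal S$ *$j$-open* if $U_D\le q_j(D)/q_j(\mathrm{parent}(D))$.
   - Let $X_j$ consist of the sampled states whose cells at levels $1,\dots,\ell$ are all $j$-open. For a sampled state $s\in D\in\mathcal D_\ell$, set $\chi_j(s)=\mathbf 1\{s\in X_j\}/q_j(D)$.
   - Compute $\widehat V_j=\sup_a\mathrm{Eval}(h+1,j,X_j)(\cdot,a)$, using fresh randomness in each call. With $\widehat V_{-1}=0$, record
   $$Y(z)=\sum_{j=0}^\ell\mu_z\big(\chi_j(\widehat V_j-\widehat V_{j-1})\big).$$
3. Return the interpolant of $R_h(z)$ plus the median of the $B$ values of $Y(z)$.

For $0<w\le w'$, the ratio $\min\{1,Mw\}/\min\{1,Mw'\}$ is nondecreasing in $M$. Hence $X_j\subset X_{j-1}$, and $Y$ is well defined.

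### 4.1 Theoretical Guarantees

**Theorem 2.** For every $H\ge2$,

$$n_H^*(\varepsilon)=\widetilde O\big(\varepsilon^{-2-(d_A+\overline d_{H-1})/k}+\varepsilon^{-d/k}\big).$$

The bound is attained by $\mathrm{Eval}(1,L,\{s_1\})$ with $2^{-kL}\asymp\varepsilon$, as Appendix B shows. The hidden constant grows rapidly with $H$, and the power of the logarithm is $O(H)$.

### 4.2 Tightness of the result and comparison with state of the art

Set $\underline d_1=0$. With $y=d_A+\underline d_h$, define

$$\underline d_{h+1}=\begin{cases}\min\{d_S,\ y/k\}&\text{if }d_A>\nu d_S,\\[3pt] \dfrac{2d_Sy}{kd_S+y}&\text{if }d_A\le\nu d_S.\end{cases}\tag{4}$$

In both cases, induction gives $\underline d_h\le d_S$.

**Theorem 3.** For every $H\ge2$, even when the rewards are known,

$$n_H^*(\varepsilon)=\widetilde\Omega\big(\varepsilon^{-2-(d_A+\underline d_{H-1})/k}\big).$$

The hard MDP records binary digits of past actions in the state. In the second case of (4), it stores them in the offset of a lattice on which the state is uniformly distributed. Averaging over the lattice weakens every kink, so more digits fit. The lower bounds are proved in Appendix C.

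Theorems 2 and 3 give our main result.

**Theorem 4 (threshold).**

1. If $d_A>\nu d_S$, then $n_H^*(\varepsilon)=\widetilde\Theta(\varepsilon^{-2-d/k})$ whenever $d_A\sum_{i=1}^{H-2}k^{-i}\ge d_S$. This condition holds for all large $H$.
2. If $d_A=\nu d_S$, then for every $\eta>0$ and all large $H$, we have $n_H^*(\varepsilon)=\Omega(\varepsilon^{-2-d/k+\eta})$.
3. If $d_A<\nu d_S$, then for every $H\ge2$,
$$n_H^*(\varepsilon)=\widetilde O(\varepsilon^{-2-d/k+\Delta}),\qquad \Delta=\frac{\nu d_S-d_A}{k(k+d)}>0.$$

*Proof.* In case 1, $\underline d_h=\min\{d_S,d_A\sum_{i=1}^{h-1}k^{-i}\}$. The infinite series equals $1/\nu$, or diverges if $\nu=0$. The upper bound follows from $\overline d_h\le d_S$.

In case 2, the map defining (4) is increasing, and its only nonnegative fixed point is $d_S$. Hence $\underline d_h\uparrow d_S$.

In case 3, $\overline d_h\le(d_S+1)d/(k+d)=d_S-k\Delta$. Since $\Delta<1$, the term $\varepsilon^{-d/k}$ is dominated by the stated bound. ∎

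For $\nu=1$, the rate of Maran et al. (2024b) can thus be improved at all horizons by a fixed amount exactly when there are fewer action coordinates than state coordinates.

**Theorem 5 (scalar states).** Let $d_S=1$. Define $y_1=d_A$ and $y_{h+1}=d_A+\min\{1,2y_h/(k+y_h)\}$. For every $H\ge2$,

$$n_H^*(\varepsilon)=\widetilde\Theta(\varepsilon^{-2-y_{H-1}/k}).$$

If $d_A\le\nu$, then $y_h$ increases to the positive root of $y^2+(k-d_A-2)y=kd_A$.

*Proof.* If $d_A\le\nu$, then $y\le k$, and both (3) and (4) reduce to $2y/(k+y)$. If $d_A\ge k$, both sequences equal $1$ from $h=2$ onward. Also $d/k\le2+d_A/k$. The quadratic is the fixed-point equation. ∎

For $d_S=d_A=1$ and $\nu=2$, the exponents at $H=2,3,4,\dots$ are $\frac73,\frac52,\frac{23}9,\dots$, with limit $2+1/\sqrt3$.

Two further constructions give limits that hold in every dimension.

**Theorem 6 (high smoothness).** Let $k>d$, $H\ge3$ and $\xi=\frac{\sigma d_A}k\big(1-\frac d{2k}\big)$. Then

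$$c\,\varepsilon^{-2-\frac{d_A}k-\frac{\xi}{k(1+\xi)}}\le n_H^*(\varepsilon)\le\widetilde O\Big(\varepsilon^{-2-\frac{d_A}k-\frac{\sigma d_A}{k(k-\sigma)}}\Big)$$

for small $\varepsilon$. In fixed dimensions, both exponents are $2+\frac{d_A}k+\frac{(d_S+3)d_A}{2k^2}+O(k^{-3})$.

The state dimension therefore enters planning at order $k^{-2}$, whereas it enters the uniform rate at order $k^{-1}$.

**Theorem 7 (the state dimension persists).** If $H\ge\max\{2,d_S/(2d_A)\}$, then $n_H^*(\varepsilon)=\Omega(\varepsilon^{-d_S/(3k)})$.

Theorem 3 always gives an exponent of at least $2+d_A/k$. Averaging the two exponents with weights $\frac14$ and $\frac34$ shows that, at these horizons, no planner has exponent below $\frac14(2+d/k)$.

## 5 Conclusions and future works

Smoothness of the Bellman optimality operator restricts controllability. The restriction lowers the long-horizon exponent of planning exactly when $d_A<\nu d_S$. We determined the saving exactly for scalar states, and to second order for high smoothness.

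**Future work.** For $d_S\ge2$ and $d_A<\nu d_S$, our bounds do not determine the exact exponent. The gap is widest when $d_S$ is much larger than $k$ and $d_A$. We also have not optimized the dependence on $H$ or the running time.

## Appendix A. Maxima of smooth functions and proof of Theorem 1

We use three properties of $\mathcal V$.

**(V1)** A maximum of boundedly many functions $f_i(s)$ with $\|f_i\|_k\le C$ belongs to $C'\mathcal V$. Indeed, it equals $\max_a\sum_i\zeta_i(a)f_i(s)$, where $(\zeta_i)$ is a smooth partition of unity and each $\zeta_i$ attains $1$.

**(V2)** Each $V\in\mathcal V$ is $1$-Lipschitz along coordinate lines. If $k\ge2$, then $V''\ge-1$ along these lines, in the sense of measures. Both properties pass from $f$ to its maximum.

**(V3)** For $u\le1$, the class $\mathcal V$ has a $u$-net in the supremum norm of size $\exp(Cu^{-d/k})$. This holds for the unit ball of $\mathcal C^{\nu,1}$ (Kolmogorov and Tikhomirov, 1959), and maximization is nonexpansive.

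The next lemma uses the known representation of Sobolev functions by ridge kinks (Bach, 2017; Mao et al., 2024). We include the short argument.

**Lemma 8.** For smooth $\phi$ on $\mathcal S$, we have $\|P_h\phi\|_k\le C\|\phi\|_{W^{\sigma,2}}$.

*Proof.* By a partition of unity and translation, assume that $\phi$ is supported in the ball of radius $1/4$ about $0$. Regard it as a function on $\mathbb R^{d_S}$. Fourier inversion in polar coordinates gives

$$\phi(s)=\int_{|w|=1}g_w(w\cdot s)\,dw,\qquad g_w(u)=\mathrm{Re}\int_0^\infty\tau^{d_S-1}\widehat\phi(\tau w)e^{2\pi i\tau u}\,d\tau.$$

By Plancherel's identity,

$$\int\|g_w\|_{W^{2,2}}^2\,dw\le C\int(1+|x|^2)^2|x|^{d_S-1}|\widehat\phi(x)|^2\,dx\le C\|\phi\|^2_{W^{\sigma,2}}.$$

On $[-1,1]$, Taylor's formula writes $g_w$ as a signed mixture of $1$ and the functions $(u-b)_+$, $|b|\le1$. Its total mass is at most $C\|g_w\|_{W^{2,2}}$.

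Multiply by a fixed smooth cutoff $\zeta\ge0$ that equals $1$ on the ball of radius $1/4$ and vanishes outside radius $1/3$. Then $\phi$ is a mixture, of total mass at most $C\|\phi\|_{W^{\sigma,2}}$, of $\zeta$ and the functions $\max\{\zeta(s)(w\cdot s-b),0\}$. Apply (V1) and (1). ∎

*Proof of Theorem 1.* Write $w(D)=\sup_{X\times\mathcal A}p_h(D|\cdot)$ and $y=d_A+\overline d_h$. At most $M2^{yt}$ level-$t$ cells meet $X\times\mathcal A$. We prove the bound for each term in (3). The first follows from $w(D)\le1$.

*Second term.* Let $r=2^{-i}$. For $D\in\mathcal D_i$ with center $x$, put

$$g_D(s)=\max_j|\sin2\pi(s^{(j)}-x^{(j)})|,\qquad \phi_D=\frac{\max\{g_D,2\pi r\}-g_D}{\pi r}.$$

Then $\mathbf 1_D\le\phi_D\le2$. If $\phi_D(s)>0$, each $s^{(j)}-x^{(j)}$ lies within $\pi r/2$ of $\frac12\mathbb Z$. Hence $\sum_D\phi_D\le2\cdot8^{d_S}$. By (V1) and (1), $\|P_h\phi_D\|_k\le C2^i$.

Let $\mathcal Z_t$ be the nodes of the level-$t$ cells meeting $X\times\mathcal A$. Equation (2) with $Y=0$ gives

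$$w(D)\le C\sum_{z\in\mathcal Z_t}P_h\phi_D(z)+C2^{i-kt}.$$

Summing over $D$ yields $\sum_Dw(D)\le CM2^{yt}+C2^{(d_S+1)i-kt}$. Take $t=\lceil(d_S+1)i/(k+y)\rceil$.

*Third term.* Now choose smooth bumps $\phi_D\ge\mathbf 1_D$ with bounded overlap and $\|D^\alpha\phi_D\|_\infty\le C2^{|\alpha|i}$ for $|\alpha|\le\lceil\sigma\rceil$. Sobolev interpolation gives $\|\sum_D\pm\phi_D\|_{W^{\sigma,2}}\le C2^{\sigma i}$ for every choice of signs.

Put $F_D=P_h\phi_D$, so that $\sum_DF_D\le C$. Applying Lemma 8 to each of the finitely many sign choices gives $\sum_D|D^\alpha F_D|\le C2^{\sigma i}$ almost everywhere, for $|\alpha|=k$.

For $k>d$, the embedding $W^{k,1}\subset L^\infty$ on a cube (Adams and Fournier, 2003), scaled to a level-$t$ cell $Z$, reads

$$\sup_Z|F|\le C\,\mathrm{avg}_Z|F|+C2^{-kt}\sum_{|\alpha|=k}\mathrm{avg}_Z|D^\alpha F|.$$

Apply it to $F_D$, and sum over $D$ and over the cells meeting $X\times\mathcal A$. This gives $\sum_Dw(D)\le CM2^{yt}(1+2^{\sigma i-kt})$. Take $t=\lceil\sigma i/k\rceil$. ∎

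## Appendix B. Proof of Theorem 2

**Part I: Accuracy.** We show by backward induction that there are constants $c_h\ge H$, independent of $L$, with the following property. For every input, $\mathrm{Eval}(h,\ell,X)$ has error at most $c_h2^{-k\ell}$ on $X\times\mathcal A$ with probability at least $1-\delta_0$. For $h=H$, this follows from (1) and (2).

For $h<H$, fix one repetition and one node $z$. Write $\mu=\mu_z$, $V=V^*_{h+1}$ and $\tau_j=c_{h+1}2^{-kj}$. Let $e_j$ be $V-\widehat V_j$ clipped to $[-\tau_j,\tau_j]$ on $X_j$, and zero elsewhere. Set $e_{-1}=V$ and $\chi_{-1}=q_{-1}=1$, and call every cell $(-1)$-open.

With probability at least $7/8$, all $\ell+1$ recursive calls succeed. Then no clipping occurs, and summation by parts gives

$$Y(z)=\mu V+\sum_{j=0}^\ell\mu\big((\chi_j-\chi_{j-1})e_{j-1}\big)-\mu(\chi_\ell e_\ell).\tag{5}$$

We bound the right side without conditioning on success. Condition on the sampled successors. Let $\mathcal F_{j-1}$ contain the open cells and recursive outputs for indices below $j$. Then $e_{j-1}$ is $\mathcal F_{j-1}$-measurable.

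Given $\mathcal F_{j-1}$, the open cells remain open independently. Each does so with the ratio of its new and old opening probabilities. Let $D(s,s')$ be the smallest cell of level at most $\ell$ that contains both $s$ and $s'$. Multiplying the probabilities along the two paths gives

$$\mathbb E[\chi_j(s)\mid\mathcal F_{j-1}]=\chi_{j-1}(s),$$

$$\mathbb E[\chi_j(s)\chi_j(s')\mid\mathcal F_{j-1}]=\chi_{j-1}(s)\chi_{j-1}(s')\frac{q_{j-1}(D(s,s'))}{q_j(D(s,s'))}.$$

The conditional covariances are therefore nonnegative. Their expectations equal $1/q_j-1/q_{j-1}$ at $D(s,s')$. Since $1/q_j(D)-1\le1/(M_j\widehat w(D))$ and $\mu(D)\le\widehat w(D)$,

$$\mathbb E\Big[\mu\big((\chi_j-\chi_{j-1})e_{j-1}\big)^2\Big]\le\tau_{j-1}^2\sum_D\frac{\mu(D)^2}{M_j\widehat w(D)}\le\frac{(\ell+1)\tau_{j-1}^2}{M_j}\le\frac{4^k\tau_\ell^2}{(L+1)^2}.$$

Here $D$ ranges over the cells of level at most $\ell$ with $\widehat w(D)>0$.

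The sum in (5) thus has expected absolute value at most $2^k\tau_\ell$. The last term has expected absolute value at most $\tau_\ell$, because $\mathbb E\chi_\ell=1$. Also $\mathbb E|\mu V-P_hV(z)|\le H/\sqrt m\le\tau_\ell$.

Markov's inequality and a union bound now give $|Y(z)-P_hV(z)|\le8(2^k+2)\tau_\ell$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-B/8}$. A union bound over at most $k^d2^{dL}$ nodes, followed by (1) and (2), completes the induction.

**Part II: Size of the recursive inputs.** Define

$$|X|_{h,\ell}=\sum_{t=0}^\ell2^{-\overline d_ht}N_t(X),$$

which is at least $1$ for nonempty $X$. Let $X'$ be the set of state components of $\mathcal Z$. Then $N_t(X')=N_t(X)$ for $t\le\ell$, and $N_t(X')\le k^{d_S}N_\ell(X)$ for $t>\ell$. Hence Theorem 1 applies to $X'$ with $M=C|X|_{h,\ell}$.

Let $w(D)=\max_{z\in\mathcal Z}p_h(D|z)$. The binomial bound $\mathbb Ee^{m\mu_z(D)}\le e^{2mw(D)}$ and Jensen's inequality give

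$$\mathbb E\widehat w(D)\le2w(D)+\frac{\log|\mathcal Z|}m.$$

A cell and all its ancestors are $j$-open with probability $q_j(D)\le M_j\widehat w(D)$. Moreover, $2^{d_Si}/m\le2^{\overline d_{h+1}i}$ for $i\le\ell$. Therefore

$$\mathbb EN_i(X_j)\le CLM_j|X|_{h,\ell}\,2^{\overline d_{h+1}i},$$

and summing over $i\le j$ gives

$$\mathbb E|X_j|_{h+1,j}\le CL^54^{k(\ell-j)}|X|_{h,\ell}.\tag{6}$$

**Part III: Number of queries.** Put $\kappa=\max\{2k+d_A+\overline d_{H-1},\,d\}$. We claim that the expected cost of $\mathrm{Eval}(h,\ell,X)$ is at most

$$(CL^7)^{H-h+1}|X|_{h,\ell}\,2^{\kappa\ell}.$$

For $h=H$, a nonempty input costs at most $k^d2^{d\ell}$. For $h<H$, we have $|\mathcal Z|\le C|X|_{h,\ell}2^{(d_A+\overline d_h)\ell}$. Since $\overline d_h$ is nondecreasing, the call's own $(1+Bm)|\mathcal Z|$ queries number at most $CL|X|_{h,\ell}2^{\kappa\ell}$. There are $O(L^2)$ recursive calls. The claim follows from (6) and $4^{k(\ell-j)}2^{\kappa j}\le2^{\kappa\ell}$.

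Finally, take the least $L\ge1$ with $c_12^{-kL}\le\varepsilon/3$, and note that $|\{s_1\}|_{1,L}=L+1$. Stop the algorithm if it exceeds eight times the bound on its expected cost. With probability at least $3/4$, it returns an estimate of $Q_1^*(s_1,\cdot)$ with uniform error at most $\varepsilon/3$. The supremum of this estimate solves the value task, and an $\varepsilon/3$-maximizer solves the action task. ∎

## Appendix C. Proofs from Section 4.2

Rewards that we do not specify are zero, and kernels that we do not specify are constant. Appending such stages extends each lower bound to longer horizons.

### C.1 A testing lemma

We use the standard pattern of steering to a location and then testing a slightly biased coin, as do Maran et al. (2024b) and Belomestny (2026). The new work lies in making the steering smooth.

**Lemma 9.** Fix $p_1,\dots,p_{H-2}$ with $\|P_hV\|_k\le1$ on $\mathcal V$. Let $(\psi_u)_{u\in U}$ be nonnegative functions with $\sum_u\psi_u\le1$ and $\|\psi_u\|_k\le\Lambda$. Let $\pi_u(a)$ be the largest value of $\mathbb E\psi_u(s_{H-1},a_{H-1})$ over policies that begin with action $a$ at $s_1$. Suppose that:

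1. $\max_a\pi_u(a)=1$ for every $u$;
2. there are equal halves $U_0,U_1$ of $U$ and disjoint Borel sets $\mathcal A_0,\mathcal A_1$ with $\{\pi_u\ge2/3\}\subset\mathcal A_b$ for $u\in U_b$.

Then $n_H^*(\varepsilon)\ge|U|\Lambda^2/4$ for $\varepsilon\le c/\Lambda$.

*Proof.* Put $\theta=1/(4\Lambda)\le1/4$, $c_0=(2\pi)^{-k}$ and $R_H=c_0\cos^2(\pi s^{(1)})$. In instance $u$, stage $H-1$ moves to a fixed state of reward $c_0$ with probability $\frac12+\theta\psi_u(z)$. Otherwise it moves to a fixed state of reward zero. In the null instance, this probability is $\frac12$.

All instances satisfy Assumption 1 with $C_{\mathcal T}=1$. In instance $u$,

$$Q_1^*(s_1,a)=c_0\big(\tfrac12+\theta\pi_u(a)\big).$$

Let $\varepsilon\le c_0\theta/3$. A correct planner yields an event with probability at most $\frac12$ under the null and at least $\frac34$ under half the alternatives. For the value task, use $\{\widehat v>c_0/2+\varepsilon\}$. For the action task, use $\{\widehat a\in\mathcal A_b\}$, choosing the $b$ that is less likely under the null.

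Let $\mathbb P_0$ and $\mathbb P_u$ be the laws of the interaction. By Pinsker's inequality, $\sum_u\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\ge|U|/16$. On the other hand, $\mathrm{kl}(\frac12,\frac12+x)\le4x^2$ for $|x|\le\frac14$. The chain rule and $\sum_u\psi_u^2\le1$ therefore bound the same sum by $4n\theta^2$ for a planner with $n$ queries. ∎

### C.2 Proof of Theorem 3

**Part I: Reading digits.** For a large integer $L$, let $\lambda=\frac12(1-\frac1L)$. Encode $\omega\in\{0,1\}^L$ by

$$\mathrm{enc}(\omega)=\frac14+\frac12\sum_{i=1}^L\omega_i\lambda^i\in\Big[\frac14,\frac34\Big].$$

Strings that first differ at index $i$ have codes at distance at least $\frac12\lambda^i\frac{1-2\lambda}{1-\lambda}\ge\frac{2^{-i}}{8L}$. Mollifying an indicator therefore gives smooth periodic *readers* $\beta_i$, with values in $[0,1]$, such that

$$\beta_i(\mathrm{enc}(\omega))=\omega_i,\qquad\|\beta_i^{(q)}\|_\infty\le C(L2^i)^q\quad(q\le k).$$

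A *slot* is a pair $(j,i)$ consisting of a coordinate and a digit index. An action slot is read by $\beta_i(a^{(j)})$, and we say that it has *read depth* $i$.

**Part II: Writing digits.** Fix an integer $g\ge0$. Given bits $\omega=(\omega_{j,i})$, with zeros in unused slots, let $\mu_\omega$ be the law of

$$s^{(j)}=2^{-g}\big(T_j+\mathrm{enc}(\omega_{j,\cdot})\big),$$

where the $T_j$ are independent and uniform on $\{0,\dots,2^g-1\}$. State slot $(j,i)$ is read without error by $\beta_i(2^gs^{(j)})$, and has read depth $g+i$. Define its *write depth* to be $\min\{k,2\}g+i$.

Flipping a slot of write depth $w$ changes $\mu_\omega V$ by at most $2^{-w}$, for every $V\in\mathcal V$. To see this, note that the flip shifts coordinate $j$ by at most $2^{-g-i}$. By (V2), this settles the case $k=1$.

For $k\ge2$, let $F(t)$ be the mean of $V$ after coordinate $j$ is shifted by $t$. This function has period $2^{-g}$ and satisfies $F''\ge-1$. Its derivative has mean zero over each period, so $|F'|\le2^{-g}$. The flip therefore changes the mean by at most $2^{-2g-i}$.

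**Part III: Smooth transitions.** At stage $h$, let $\Gamma_h$ consist of the state slots in use and all action slots of depth at most $\ell_h$. No state slots are in use at stage $1$.

For $h\le H-2$, the transition draws one independent bit per slot of $\Gamma_h$, with mean given by that slot's reader at $z$. It writes these bits into distinct slots of the next state, using $g=g_{h+1}$. Suppose that every bit read at depth $t$ is written at depth

$$w\ge kt+3k\log_2L.\tag{7}$$

Then $P_hV(z)=\Phi(\beta(z))$, where $\beta(z)$ is the vector of readers and $\Phi$ is the multilinear extension of $\omega\mapsto\mu_\omega V$.

A derivative of order $1\le q\le k$ is a sum of at most $CL^k$ terms. Each term is a mixed partial derivative of $\Phi$ in at most $k$ slots, multiplied by derivatives of their readers of total order $q$. Let $t$ be the largest read depth among these slots. The reader factors are at most $C(L2^t)^k$ in total. The partial derivative is an average of iterated differences, so Part II and (7) bound it by $2^k2^{-kt}L^{-3k}$.

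The derivative is therefore at most $CL^{-k}$. Since $|V|\le1$, we get $\|P_hV\|_k\le1$ for large $L$.

**Part IV: Assigning slots.** Put $y_h=d_A+\underline d_h$, $J_h=y_h\ell_h$ and $\ell_{h+1}=J_h/\underline d_{h+1}$. All coefficients are rational. Taking $\ell_1$ to be a multiple of a fixed integer makes every $\ell_h$ and $J_h/d_S$ an integer. By (4), the $\ell_h$ are nondecreasing. Set $L=\ell_{H-1}$.

Inductively, $\Gamma_h$ has $J_h$ slots, all of read depth at most $\ell_h$. Order them by increasing read depth, and let $t_v$ be the depth of the $v$-th. We first arrange the weaker condition $w_v\ge k(t_v-1)$ for its write depth $w_v$.

*Case $d_A>\nu d_S$.* Take $g_{h+1}=0$, and write bit $v$ at index $\lceil v/\underline d_{h+1}\rceil\le\ell_{h+1}$. At most $d_S$ bits share an index, so they fit in distinct coordinates. By the same rule at the previous stage, $\Gamma_h$ has $\lfloor y_ht\rfloor$ slots of depth at most $t$, for $t\le\ell_h$. Thus $t_v=\lceil v/y_h\rceil$, and

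$$w_v\ge v/\underline d_{h+1}\ge kv/y_h\ge k(t_v-1).$$

*Case $d_A\le\nu d_S$.* Here $k\ge2$ and $d\le kd_S$. Take $g_{h+1}=\ell_{h+1}-J_h/d_S\ge0$, and write bit $v$ at index $\lceil v/d_S\rceil$. The new read depths are at most $\ell_{h+1}$.

At most $d$ slots of $\Gamma_h$ share a depth, so $t_v\le\ell_h+1-(J_h-v)/d$. Equation (4) says that $2\ell_{h+1}-J_h/d_S=k\ell_h$. Hence

$$w_v\ge2g_{h+1}+\frac v{d_S}=k\ell_h-\frac{J_h-v}{d_S}\ge k(t_v-1).$$

In either case, keep the assignment and add $G_h$ to $g_h$, where

$$G_1=0,\qquad G_{h+1}=k(G_h+1)+\lceil3k\log_2L\rceil.$$

Read depths at stage $h$ increase by at most $G_h$. Write depths at stage $h+1$ increase by at least $G_{h+1}$. This establishes (7), with $G_h=O(\log L)$.

**Part V: The test.** For $u\in\{0,1\}^{\Gamma_{H-1}}$, let $\psi_u(z)$ be the probability that the independent bits read at $z$ equal $u$. Then $\sum_u\psi_u=1$. The differentiation in Part III gives $\|\psi_u\|_k\le\Lambda:=L^C2^{kL}$.

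Every bit of $u$ traces back to its own action slot. Playing the actions that encode these bits makes $\psi_u=1$ almost surely, which is condition 1 of Lemma 9.

For condition 2, split the strings according to a bit that comes from the first action. Once read, this bit is copied without error under every policy. Hence $\pi_u(a)\ge2/3$ forces its reader at $a$ to be within $1/3$ of the corresponding bit of $u$.

Lemma 9 now gives $n_H^*(\varepsilon)\ge2^{(2k+y_{H-1})L}/4$ for $\varepsilon\le cL^{-C}2^{-kL}$. The admissible values of $L$ contain all large multiples of a fixed integer. Choosing the largest one allowed by $\varepsilon$ proves the theorem. ∎

### C.3 Proof of Theorem 6

Since $\sigma\le d<k$, induction in (3) gives $\overline d_h\le\sigma d_A/(k-\sigma)$. Theorem 2 then proves the upper bound.

For the lower bound, take $H=3$ and a small dyadic $\rho$. Let $J$ be the largest even integer at most $c\rho^{-\xi}$, and put $r=\rho/(4J)$ and $\eta=\rho^\sigma$.

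At each center $x$ of a state cell of side $\rho$, consider the $J$ pairs $\{x\pm vr\mathbf e\}$, $v=1,\dots,J$, where $\mathbf e$ is the first basis vector. Label these pairs by a uniformly random permutation of $\{1,\dots,J\}$, independently for each center. Let $\mu_j$ be uniform on the points with label $j$. Its expectation $\bar\mu$ is uniform on all the points.

Fix $V\in\mathcal V$. Let $m_x$ be the total variation of $V'$ on the segment $x+[-\rho/4,\rho/4]\mathbf e$. The average of $V$ over any pair at $x$ differs from $V(x)$ by at most $\rho m_x$. By (V2) and periodicity, $V'$ has total variation at most $2$ on each coordinate circle. The centers lie on $\rho^{1-d_S}$ such circles, so

$$\sum_x(\rho^{d_S+1}m_x)^2\le4\rho^{d_S+3}=4\eta^2.$$

Hoeffding's inequality gives $\mathbb P(|\mu_jV-\bar\mu V|>t\eta)\le2e^{-t^2/8}$. Take a union bound over $j$ and the $\eta$-net from (V3). Some labeling then satisfies

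$$\max_j\sup_{V\in\mathcal V}|\mu_jV-\bar\mu V|\le C\eta^{1-d/(2k)}=C\rho^{k\xi/d_A}.$$

Choose $J$ nonnegative action bumps $\zeta_j$ with disjoint supports, height one and $\|\zeta_j\|_k\le CJ^{k/d_A}$. Define

$$p_1(\cdot|s,a)=\bar\mu+\sum_j\zeta_j(a)(\mu_j-\bar\mu).$$

If the constant in the definition of $J$ is small enough, then $\|P_1V\|_k\le1$ on $\mathcal V$.

Let $b$ range over an $r$-separated grid of $\lfloor1/r\rfloor^{d_A}$ actions. Let $\psi_{j,b}$ be a sum of height-one bumps of radius $r/3$ at the points of $\mathrm{supp}(\mu_j)\times\{b\}$. These functions have disjoint supports and norms at most $\Lambda=Cr^{-k}$.

Playing the peak of $\zeta_j$ and then $b$ gives $\psi_{j,b}=1$. Moreover, $\pi_{j,b}(a)\ge2/3$ forces $\zeta_j(a)>0$. Splitting by the parity of $j$, Lemma 9 gives $n_3^*(\varepsilon)\ge cJr^{-2k-d_A}$ for $\varepsilon\le cr^k$. Since $J\asymp r^{-\xi/(1+\xi)}$, the lower bound follows. ∎

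### C.4 Proof of Theorem 7

If $d\le2k$, Theorem 3 already gives a stronger bound. Assume $d>2k$, and take $H=\lceil d_S/(2d_A)\rceil$. We hide a search tree, as in Kearns et al. (2002), behind random partitions of the states. Foster et al. (2022) use related planted subsets.

**Part I: Construction.** For a small dyadic $r$, let $G$ be the set of $N=r^{-d_S}$ centers of state cells of side $r$. There are $K=r^{-d_A}$ action cells of this side. For state and action centers $x,b$, let $\psi_{x,b}$ be a bump with values in $[0,1]$ and norm at most $Cr^{-k}$. It equals $1$ at $(x,b)$ and is supported in the interior of that point's cell.

Fix $s_1\in G$. For each $h\ge2$, independently split $G$ into uniformly random equal halves $G_h^\pm$, with uniform laws $\mu_h^\pm$. Give each pair $(h,x)$ an independent uniform action center $b_h(x)$, called its *key*. Set $G_1^+=\{s_1\}$ under the alternative and $G_1^+=\varnothing$ under the null.

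With $\Psi_h=\sum_{x\in G_h^+}\psi_{x,b_h(x)}$ and $\theta=cr^{kd_A/d}$, define $R_H=cr^k\Psi_H$ and, for $h<H$,

$$p_h(\cdot|z)=(1-\theta)\delta_{\mathbf 0}+\theta\big[\Psi_h(z)\mu_{h+1}^++(1-\Psi_h(z))\mu_{h+1}^-\big].$$

The origin $\mathbf 0$ lies outside all bumps. Backward induction shows that $V_h^*$ vanishes on $G_h^-\cup\{\mathbf 0\}$ and that

$$Q_1^*(s_1,a)=cr^k\theta^{H-1}\Psi_1(s_1,a).$$

Since $(H-1)d_A<d/2$, the coefficient is at least $c'r^{3k/2}$. Choose $r\asymp\varepsilon^{2/(3k)}$ so that it is at least $3\varepsilon$.

**Part II: Smoothness.** Consider the process $V\mapsto\mu_h^+V-\mu_h^-V$. By Hoeffding's (1963) inequality for sampling without replacement, its increments are subgaussian with scale $C\|V-V'\|_\infty/\sqrt N$. They are also bounded by $2\|V-V'\|_\infty$. Dudley's (1967) chaining bound, stopped at scale $u_0$, and (V3) give

$$\mathbb E\sup_{V\in\mathcal V}|\mu_h^+V-\mu_h^-V|\le Cu_0+\frac C{\sqrt N}\int_{u_0}^1u^{-d/(2k)}\,du.$$

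For $u_0=N^{-k/d}$, this is at most $CN^{-k/d}$. By Markov's inequality, with probability at least $0.99$, all derivatives of orders $1,\dots,k$ of every $P_hV$ are bounded by $C\theta r^{-k}N^{-k/d}=Cc$. For small $c$, Assumption 1 then holds with $C_{\mathcal T}=1$. This event depends only on the partitions.

**Part III: Indistinguishability.** Suppose that the planner makes $n\le\sqrt N$ queries. Call a state cell at a given stage *seen* once it has been queried or its center returned. Reveal its sign, for the purpose of the analysis, at that time.

A draw from $\mu_h^\pm$ hits a seen cell with probability $O(n/N)$. Otherwise, by symmetry, it is uniform over the unseen cells. The sign of an unseen cell that is queried has bias $O(n/N)$.

Up to total variation $O(n^2/N)$, we may therefore use the following ideal interaction. Each draw returns a uniform unseen cell and assigns it the required sign. Each unseen cell that is queried at a stage $h\ge2$ receives a fair sign. The seen cells then form a forest, and signs and keys affect the observations only through rewards.

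Couple the null and the alternative using the same randomness. They differ only in the tree rooted at $s_1$. A reward in that tree can differ only if all $H$ actions on its path lie in the cells of the corresponding keys. Under the null, every state in the tree is negative, so the observations are independent of these keys.

Each query therefore completes such a path with probability at most $K^{-H}$. If the first key is conditioned to lie in a given half of the action centers, the bound is $2K^{-H}$. Thus the total variation between the null and either conditioned alternative is at most

$$Cn^2/N+2nK^{-H}.$$

A correct planner succeeds with probability at least $0.74$ under each of these mixtures. Its value estimate distinguishes the null from the alternatives. Its action identifies the half containing the first key, whereas under the null one of the two halves is chosen with probability at most $1/2$.

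For either task, one of the total variations is therefore at least $0.24$. Since $K^H\ge\sqrt N$, we conclude that

$$n\ge c\sqrt N\asymp\varepsilon^{-d_S/(3k)}.\qquad∎$$
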